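# Uniform Conditional Coverage for Real-Time Value at Risk at the Optimal Simulation Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Real-time Value at Risk (VaR) is learned offline from portfolio losses that are themselves Monte Carlo estimates. Wang, Liang, Zhang and Zhu (2026) proved asymptotic conditional coverage for a conformalized quantile regression forest. Their theorem treats the losses as exact, requires honest trees, and excludes an unspecified set of risk factors. We construct a multilevel version of their estimator and prove a finite-sample guarantee for the true, unobserved loss, at all risk factors simultaneously and without honesty. We also determine the exact order of the simulation budget that this guarantee requires. With $\nu$ risk factors and smoothness $s$, coverage error $\varepsilon$ costs $\varepsilon^{-2-\nu/s}\log^3(1/\varepsilon)$ if $s\le1$, and $\varepsilon^{-3-(\nu-1)/s}\log(1/\varepsilon)$ if $s>1$. The price of inner simulation is therefore logarithmic up to Lipschitz smoothness and polynomial beyond it.

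## 1. Introduction

A risk manager needs a VaR estimate as soon as the market moves, but repricing a derivative portfolio by simulation takes time. The offline-simulation-online-estimation (OSOA) framework resolves this by simulating in advance, learning VaR as a function of the risk factors, and evaluating that function online.

Wang et al. (2026) learn the function with a quantile regression forest (QRF) and calibrate it by conformal prediction. Their main guarantee, Theorem 3, concerns the loss $Y$, the risk factors $X$ and the calibrated estimator $\hat v^{\rm c}$ at level $\alpha$. It states that
$$\sup_{x\in\Lambda_n}\big|\mathbb P(Y\le \hat v^{\rm c}(x)\mid X=x)-\alpha\big|=o_p(1)$$
for some random sets $\Lambda_n$ whose probability tends to one.

This statement has no rate, and the user cannot tell whether today's market lies in $\Lambda_n$. The splits may not use the losses averaged in the leaves. The inner simulation error is also set aside, although it changes the target. For example, if $Y$ is standard normal and each label averages $m$ inner samples with law $N(Y,\sigma^2)$, then the $\alpha$-quantile of the labels covers $Y$ with probability $\Phi(\Phi^{-1}(\alpha)\sqrt{1+\sigma^2/m})$.

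We ask how many outer and inner samples are needed for coverage error at most $\varepsilon$, for the true loss, at every $x$. Our contributions are as follows.

1. **Uniform coverage.** We prove a finite-sample bound over the whole risk factor space (Theorems 1 and 2). Splits may depend on the losses, $Y$ needs no moments, and the inner samples need only a bounded conditional variance. Finite-sample marginal validity is retained (Proposition 1). With exact losses and Lipschitz smoothness, the estimator reduces to that of Wang et al. (2026), for which we remove both honesty and $\Lambda_n$ (Corollary 1).

2. **Optimal cost.** We prove matching upper and lower bounds on the budget, logarithms included (Theorem 3). Relative to the sample size $\varepsilon^{-2-\nu/s}\log(1/\varepsilon)$ of sup-norm regression (Stone, 1982), inner simulation costs a factor $\log^2(1/\varepsilon)$ for $s\le1$ and $\varepsilon^{-(1-1/s)}$ for $s>1$. This transition is specific to conditional VaR. For $s>1$, the VaR moves by much more than $\varepsilon$ within a smoothing neighborhood, so each neighborhood must resolve many thresholds.

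3. **Necessity of sequential sampling.** If a scenario's inner sample size is fixed before its inner samples are seen, the optimal cost is $\varepsilon^{-3-\nu/s}\log(1/\varepsilon)$. Hence no tuning of the original simulation design, and no other learner applied to it, attains the optimal rate.

### 1.1 Literature Review

Three lines of work are closest to this paper.

**Offline and nested simulation.** OSOA is due to Hong and Jiang (2019), and Jiang et al. (2020) apply it to risk monitoring. For unconditional risk measures, Gordy and Juneja (2010) analyze equal inner sample sizes and Broadie et al. (2011) analyze sequential allocation. Giles and Haji-Ali (2019) combine sequential allocation with multilevel Monte Carlo. They estimate one loss probability at cost $O(\varepsilon^{-2}\log^2(1/\varepsilon))$, assuming more than two inner moments. Our sampling scheme builds on their idea. Crépey et al. (2024) develop it for an unconditional VaR. Wang et al. (2022) study the unconditional problem as an infinite-armed bandit and report order $\varepsilon^{-5/2}$ for sequential sampling; this exceeds the multilevel cost, and we do not use it. None of these papers estimates a conditional quantile function.

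**Quantile regression forests.** QRF was introduced by Meinshausen (2006). Elie-Dit-Cosaque and Maume-Deschamps (2022) prove consistency with data-dependent splits. Replacing honesty by concentration over all boxes is the approach of Wager and Walther (2015) and Bettinger et al. (2026). Polynomial leaves appear in Chaudhuri and Loh (2002).

**Conformalized quantile regression.** The method is due to Romano et al. (2019), with asymptotic analysis by Sesia and Candès (2020). Recent finite-sample bounds on conditional coverage include Min et al. (2026), Conrad et al. (2026) and Isaev et al. (2026). The last paper converts an $L^p$ quantile error, $p\le\infty$, into a coverage error under essentially our density assumption. These results use observed responses. Calibration with upper confidence labels and a union bound appears, for example, in Zhu et al. (2026, Appendix E.3).

Section 2 formulates the problem. Sections 3 and 4 define the estimators, Section 5 proves the guarantees, and Section 6 concludes.

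## 2. Problem Formulation

A *scenario* is a simulated market path up to the risk horizon. It determines the risk factors $X\in[0,1]^\nu$ at the monitoring time, where $\nu\ge1$, and the portfolio loss $Y$ at the horizon. We observe the scenario but not $Y$. Given the scenario, we can generate independent, identically distributed *inner samples* with mean $Y$.

Fix $\alpha\in(0,1)$ and write
$$F(y\mid x)=\mathbb P(Y\le y\mid X=x),\qquad v(x)=\inf\{y:F(y\mid x)\ge\alpha\}.$$
The worst-case coverage error of a fitted function $\hat v$ is
$$\operatorname{Err}(\hat v)=\sup_{x\in[0,1]^\nu}|F(\hat v(x)\mid x)-\alpha|.$$

At each step, a *procedure* either generates a new scenario or requests inner samples for an existing one. It may base this choice on everything seen so far. It may also condition a new scenario on a chosen value of $X$, although our estimators do not. Its *cost* is the total number of scenarios and inner samples. It is *nonsequential* if it makes at most one request per scenario, as the procedure of Wang et al. (2026) does.

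## 3. The Multilevel QRF Estimator

The estimator uses a bound $\sigma^2$ on the inner variance and a smoothness index $s$. Fix integers $L,m\ge1$ and put
$$\varepsilon=2^{-L},\qquad \sigma_j=\sigma2^{-j}/\sqrt m .$$

**Labels.** A *label* for a scenario has a level $\ell$, a center $t$, a window $w\ge0$ and an odd number $J\ge3$ of blocks. For $j=0,1,\dots$, let $W_j$ be the median of $J$ averages, each of $m4^j$ new inner samples. Stop at the first index $j^*$ such that $j^*=\ell$ or
$$|W_{j^*}-t|>w+d_{j^*},\qquad\text{where } d_j=20\,\sigma_j2^{(\ell-j)/2}.$$
The label is $W_{j^*}$. If $\sigma=0$, return $Y$ immediately.

For training, take $J=3$. Take $w=0$ if $s\le1$, and $w=(C/f_-)\varepsilon^{1/s}$ if $s>1$, with $C$ and $f_-$ as in Section 5. Define
$$\beta_\ell=\sqrt{1+w2^\ell},\qquad S=\sum_{\ell=1}^L\beta_\ell .$$

1. **The Offline Stage: Simulation and Learning.** Generate $n$ scenarios, called batch 0, with level-0 labels $W$. Grow $B$ trees on this batch by any rule whose leaves are axis-parallel boxes. Let $R_b(x)$ be the leaf of tree $b$ that contains $x$.

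   For a leaf $R$, rescale the coordinates so that $R$ becomes the unit cube. Let $\mathbf p_R(x)$ list the monomials of total degree less than $s$ in these coordinates. Let $\hat{\mathbb E}_{\ell,R}$ denote the average over the scenarios of batch $\ell$ with $X\in R$, and put
   $$\hat G_R=\hat{\mathbb E}_{0,R}[\mathbf p_R(X)\mathbf p_R(X)^\top],\qquad \hat{\boldsymbol\mu}_0(y,R)=\hat{\mathbb E}_{0,R}[\mathbf p_R(X)\mathbf 1\{W\le y\}].$$
   Given $\hat{\boldsymbol\mu}_\ell$, define
   $$\hat F_\ell(y\mid x)=\frac1B\sum_{b=1}^B\mathbf p_{R_b(x)}(x)^\top\hat G_{R_b(x)}^{-1}\hat{\boldsymbol\mu}_\ell(y,R_b(x)),$$
   $$\hat v_\ell(x)=\inf\{y\in\sigma_L\mathbb Z:\hat F_\ell(y\mid x)\ge\alpha\}.$$

   For $\ell=1,\dots,L$, generate a new batch of $n_\ell=\lceil n2^{-\ell}/\beta_\ell\rceil$ scenarios. Give each a level-$\ell$ label $W^+$ centered at $\hat v_{\ell-1}(X)$ and a level-$(\ell-1)$ label $W^-$ centered at $\hat v_{\ell-2}(X)$, where $\hat v_{-1}=0$. Then update
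   $$\hat{\boldsymbol\mu}_\ell(y,R)=\hat{\boldsymbol\mu}_{\ell-1}(y,R)+\hat{\mathbb E}_{\ell,R}\big[\mathbf p_R(X)\big(\mathbf 1\{W^+\le y\}-\mathbf 1\{W^-\le y\}\big)\big].$$

2. **The Online Stage: Estimation.** On observing $x$, return $\hat v(x)=\hat v_L(x)$.

To make the estimator always defined, replace empty averages and infinite infima by zero, and singular matrices by the identity. When $\sigma=0$, read $\sigma_L\mathbb Z$ as $\mathbb R$. For $s\le1$ we have $\mathbf p_R=1$, so $\hat F_0$ uses the usual QRF weights. If also $\sigma=0$, all updates vanish and $\hat v$ is the ordinary QRF estimator.

## 4. The Conformal Multilevel QRF Estimator

Generate $n_c$ further scenarios. Label scenario $i$ at level $L$, with center $\hat v(X_i)$, window $0$ and $J=2L+1$ blocks. Its upper label and conformity score are
$$U_i=W_{j^*}+4\sigma_{j^*},\qquad E_i=U_i-\hat v(X_i).$$
Put $\zeta=(L+1)4^{-L-1}\le\varepsilon$, or $\zeta=0$ when $\sigma=0$. Let $q$ be the $\lceil(\alpha+\zeta)(n_c+1)\rceil$-th smallest score, with $q=\infty$ if this rank exceeds $n_c$. The calibrated estimator is
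$$\hat v^{\rm c}(x)=\hat v(x)+q.$$
For $\sigma=0$, this is ordinary split conformal calibration.

## 5. Theoretical Guarantees

Distances and diameters in $[0,1]^\nu$ use the $\ell_1$ norm.

**Assumption 1.** The density of $X$ on $[0,1]^\nu$ lies between positive constants $c_-$ and $c_+$.

**Assumption 2.** There are $s,C>0$ such that, for every $y$ and $x$, some polynomial $T_{y,x}$ of degree less than $s$ satisfies, for all $x'$,
$$|F(y\mid x')-T_{y,x}(x')|\le C\|x'-x\|^s .$$
Moreover, $|F(y\mid x')-F(y\mid x)|\le C\|x'-x\|^{\min(s,1)}$.

These are the design and smoothness assumptions of Wang et al. (2026) when the support is a cube and $s=1$.

**Assumption 3.** There are $f_-,f_+,r>0$ such that every $F(\cdot\mid x)$ has a density that is at most $f_+$ everywhere and at least $f_-$ on $[v(x)-r,v(x)+r]$.

This quantitative condition replaces their monotonicity and density conditions. It is not implied by them, but it is standard for finite-sample bounds (Isaev et al., 2026, Assumption A1).

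**Assumption 4.** Given the scenario, an inner sample has variance at most $\sigma^2$.

Exact losses correspond to $\sigma=0$. A portfolio of European calls satisfies Assumption 4 when it is simulated through put–call parity, since put payoffs are bounded.

Below, $K$ denotes a constant that may change between occurrences. It depends only on $\alpha,\nu,m$ and the constants in the assumptions, as does the meaning of "small $\varepsilon$."

**Lemma 1.** *Under Assumption 4, for $u>0$,*
$$\mathbb P(|W_j-Y|\ge u\mid\text{scenario})\le\min\{1,(2\sigma_j/u)^{J+1}\}.\tag{1}$$
*Suppose Assumption 3 also holds. Given $X=x$, a level-$\ell$ label $W$ with a fixed center $t$ has expected cost at most $KJ(2^\ell+w4^\ell)$. For every $y$, with $D=(|y-t|-w)_+$,*
$$\mathbb P\big(\mathbf 1\{W\le y\}\ne\mathbf 1\{Y\le y\}\mid X=x\big)\le\min\Big\{11f_+\sigma_0,\ K2^{-\ell}\big(1+(2^\ell D)^{2/3}\big)\Big\}.\tag{2}$$

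*Proof.* We may assume $\sigma>0$. The median errs by $u$ only if at least $(J+1)/2$ blocks do. Chebyshev's inequality and a union bound over sets of blocks give (1). Since $J\ge3$, the right side of (1) is at most $\min\{1,(2\sigma_j/u)^4\}$, whose integral over $u>0$ is $8\sigma_j/3$.

Stage $j+1$ is run only if $|W_j-Y|\ge|Y-t|-w-d_j$. Integrating against the density of $Y$ bounds the probability of this by $f_+(2w+3d_j)$. Multiplying by $Jm4^{j+1}$ and summing over $j<\ell$ gives the cost bound.

If the indicators differ and $j^*=j$, then $|W_j-Y|=|W_j-y|+|Y-y|\ge|Y-y|$. This has probability at most $16f_+\sigma_j/3$, and summation gives the first bound in (2).

For the second bound, first take $j<\ell$ with $d_j\ge2D$. Stopping at $j$ forces $|W_j-y|\ge d_j/2$, so this stage contributes at most
$$2f_+\int_{d_j/2}^\infty(2\sigma_j/u)^4\,du\le K\sigma_\ell2^{-(\ell-j)/2}.$$
These stages and stage $\ell$ together contribute at most $K\sigma_\ell$. Since $d_j=20\sigma_j^{3/2}\sigma_\ell^{-1/2}$, the stages with $d_j<2D$ have $\sigma_j\le\sigma_\ell^{1/3}D^{2/3}$. Their contributions form a geometric sum bounded by $K\sigma_\ell^{1/3}D^{2/3}$. ∎

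Bound (2) is sublinear in the error of the center. This is what allows each level to correct the previous one.

Fix $\delta\in(0,1/2)$ and put
$$\lambda=\log(nB/\delta),\qquad k=\lambda S/\varepsilon^2.$$
Call the forest *$\varepsilon$-fine* if every leaf contains at least $k$ points of batch 0 and
$$\sup_x\frac1B\sum_{b}(\operatorname{diam}R_b(x))^s\le\varepsilon\quad\text{if }s\le1,\qquad \sup_{x,b}(\operatorname{diam}R_b(x))^s\le\varepsilon\quad\text{if }s>1.$$

**Theorem 1.** *Under Assumptions 1–4, there is $m_0$, depending only on $\nu$ and the constants in the assumptions, such that the following holds. For fixed $m\ge m_0$, small $\varepsilon=2^{-L}$ and $n\ge k$,*
$$\mathbb P\Big(\text{the forest is $\varepsilon$-fine and }\sup_x|\hat v(x)-v(x)|>K\varepsilon\Big)\le\delta.$$
*The expected cost of training is at most $KnS$.*

*Proof.* By Lemma 1, a scenario in batch $\ell$ has expected cost at most $K2^\ell\beta_\ell^2$, whatever its centers are. Summing over batches proves the cost bound. For the error bound, suppose that the forest is $\varepsilon$-fine.

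Consider a fresh scenario conditioned on $X\in R$, with a level-$\ell$ label $W$ centered at $\hat v_{\ell-1}(X)$. Holding the fitted functions fixed, define
$$\boldsymbol\mu_\ell(y,R)=\mathbb E[\mathbf p_R(X)\mathbf 1\{W\le y\}],\qquad \pi_\ell(y,R)=\mathbb P(\mathbf 1\{W\le y\}\ne\mathbf 1\{Y\le y\}).$$
Define $\boldsymbol\mu(y,R)$ in the same way with $Y$ in place of $W$. The entries of $\mathbf p_R$ lie in $[0,1]$, so $\|\boldsymbol\mu_\ell-\boldsymbol\mu\|_\infty\le\pi_\ell$.

**Step 1: Concentration over boxes.** We use the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1). If $P'$ is the empirical law of $n'$ independent draws from a law $P$ on $\mathbb R^{\nu+1}$, then with probability at least $1-\delta'$, every box $A$ satisfies
$$|P'(A)-P(A)|\le2\sqrt{\max\{P'(A),P(A)\}\,\frac{2(\nu+1)\log(2n'+1)+\log(8/\delta')}{n'}}.\tag{3}$$
Apply (3), conditionally on earlier batches, to each of the $2L+1$ samples of pairs $(X,\text{label})$, with $\delta'=\delta/(4L+2)$. All these inequalities hold with probability at least $1-\delta/2$, and each numerator is at most $K\lambda$.

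Suppose a box $R\subset[0,1]^\nu$ has $n'\max\{P'(R),P(R)\}\ge\lambda/\eta^2$ for a small $\eta$. Then (3) gives $P'(R)/P(R)\in[1/2,2]$, and $|P'(A\mid R)-P(A\mid R)|\le K\eta$ for all boxes $A\subset R\times\mathbb R$. The same bound holds for the conditional mean of any rescaled monomial times $\mathbf 1\{\text{label}\le y\}$. Indeed, $t^i=\int_0^1\mathbf 1\{u<t\}\,d(u^i)$ for $t\in[0,1]$ and $i\ge1$, so such a function is a mixture of indicators of boxes.

For a leaf $R$ and batch 0, take $\eta=\varepsilon$. This gives $P(R)\ge k/(2n)$. With $G_R=\mathbb E[\mathbf p_R\mathbf p_R^\top\mid X\in R]$, it also gives
$$\|\hat G_R-G_R\|+\sup_y\|\hat{\boldsymbol\mu}_0-\boldsymbol\mu_0\|_\infty\le K\varepsilon.\tag{4}$$
For batch $j\ge1$ we have $n_jP(R)\ge k2^{-j}/(2\beta_j)$, so we may take $\eta=2^{(j+1)/2}\varepsilon\le\sqrt{2\varepsilon}$. Let $N_j(R)$ count the points of batch $j$ in $R$. The population updates $\boldsymbol\mu_j-\boldsymbol\mu_{j-1}$ telescope, and we obtain
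$$N_j(R)\ge\frac{k}{4\cdot2^j\beta_j}\ge\theta:=\frac{\lambda}{4\varepsilon},\qquad \max_{\ell\le L}\sup_y\|\hat{\boldsymbol\mu}_\ell-\boldsymbol\mu_\ell\|_\infty\le K\sqrt\varepsilon.\tag{5}$$

**Step 2: Bias and localization.** By Assumption 1, $G_R$ dominates $c_-/c_+$ times the Gram matrix of the monomials under the uniform law. Hence (4) gives $\|\hat G_R^{-1}\mathbf p_R(x)\|_1\le K_0$ for small $\varepsilon$, where $K_0$ depends only on $\nu,s,c_-,c_+$.

Least squares with the matrix $G_R$ reproduces the polynomial $T_{y,x}$. Therefore, for $x\in R$,
$$|\mathbf p_R(x)^\top G_R^{-1}\boldsymbol\mu(y,R)-F(y\mid x)|\le K(\operatorname{diam}R)^s .$$
Replacing $G_R$ by $\hat G_R$ adds at most $K\varepsilon$. Averaging over trees gives
$$|\hat F_\ell(y\mid x)-F(y\mid x)|\le K\varepsilon+\frac{K_0}{B}\sum_b\big(\pi_\ell+\|\hat{\boldsymbol\mu}_\ell-\boldsymbol\mu_\ell\|_\infty\big)(y,R_b(x)).\tag{6}$$
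Take $m_0=(44K_0f_+\sigma/(f_-r))^2$. By (2) and (5), the right side of (6) is at most $f_-r/2$ for small $\varepsilon$. Thus $\hat F_\ell(y\mid x)-\alpha$ has the sign of $y-v(x)$ whenever $|y-v(x)|\ge r$.

Assumptions 2 and 3 give $|v(x)-v(x')|\le(C/f_-)\|x-x'\|^{\min(s,1)}$ whenever the right side is at most $r$. Subdividing the segment from $x$ to $x'$ extends this to all pairs, with constant $K$. Hence the range of $v$ has bounded length, and
$$\frac1B\sum_b\sup_{x'\in R_b(x)}\big(|v(x)-v(x')|-w\big)_+\le K\varepsilon.\tag{7}$$
For $s>1$, the left side of (7) is zero by the choice of $w$.

**Step 3: Concentration across levels.** If $\sigma=0$, the updates vanish and (8) below follows from (4). Otherwise, fix a leaf $R$, an entry $p$ of $\mathbf p_R$, and a grid point $y$ within distance $r$ of the range of $v$. Condition on batch 0, the trees, and all indicators $\mathbf 1\{X\in R\}$ of later batches. Suppose that $N_j(R)\ge\theta$ for all $j$.

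Given also the earlier batches, the $j$th update averages $N_j(R)$ independent copies of
$$\Delta=p(X)\big(\mathbf 1\{W^+\le y\}-\mathbf 1\{W^-\le y\}\big).$$
Here $|\Delta|\le1$ and $\mathbb E\Delta^2\le\pi_j+\pi_{j-1}$. The inequality $e^u\le1+u+u^2$ for $|u|\le1$ gives $\mathbb Ee^{t(\Delta-\mathbb E\Delta)}\le e^{t^2\mathbb E\Delta^2}$ for $|t|\le1$.

Let $Z_\ell$ be the sum of the first $\ell$ centered updates, and let $V_\ell=\sum_{j=1}^\ell(\pi_j+\pi_{j-1})/N_j(R)$. Then both $\exp(\pm\theta Z_\ell-\theta^2V_\ell)$ are supermartingales. Consequently, $|Z_\ell|\le\theta V_\ell+u/\theta$ with probability at least $1-2e^{-u}$.

There are at most $KLBn/\varepsilon$ choices of $(\ell,R,p,y)$. Take $u=K\lambda$ and use (4) and (5). Outside a further event of probability $\delta/2$, all these choices satisfy
$$\|\hat{\boldsymbol\mu}_\ell-\boldsymbol\mu_\ell\|_\infty\le K\varepsilon+\frac\varepsilon S\sum_{j=1}^\ell\beta_j2^j(\pi_j+\pi_{j-1}).\tag{8}$$

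**Step 4: Induction over levels.** We show that $\sup_x|\hat v_\ell(x)-v(x)|\le A2^{-\ell}$ for $0\le\ell\le L$, with a constant $A\ge1$ chosen below. Assume this for all levels below $\ell$.

Fix $x$ and a grid point $y$ with $D=|y-v(x)|\le r$. For $1\le j\le\ell$ and any $x'$,
$$\big(|y-\hat v_{j-1}(x')|-w\big)_+\le D+2A2^{-j}+\big(|v(x)-v(x')|-w\big)_+.$$
By (2), (7) and Jensen's inequality,
$$\frac1B\sum_b\pi_j(y,R_b(x))\le K2^{-j}\big(A^{2/3}+(2^jD)^{2/3}\big).$$
This bound is trivial for $j=0$. Substitute it into (8) and (6), and use $\sum_j\beta_j\le S$ and $\varepsilon\le2^{-\ell}$. We get
$$|\hat F_\ell(y\mid x)-F(y\mid x)|\le K_12^{-\ell}\big(A^{2/3}+(2^\ell D)^{2/3}\big),$$
where $K_1$ does not depend on $A$ or $\ell$.

Choose $A>\max\{1,2\sigma,2(3K_1/f_-)^3\}$. If $D\ge A2^{-\ell}/2$, the last bound is at most
$$3K_1D(2^\ell D)^{-1/3}<f_-D\le|F(y\mid x)-\alpha|.$$
Together with Step 2, this shows that $\hat F_\ell(y\mid x)-\alpha$ has the sign of $y-v(x)$ at every grid point with $|y-v(x)|\ge A2^{-\ell}/2$. Hence
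$$|\hat v_\ell(x)-v(x)|\le A2^{-\ell}/2+\sigma_L\le A2^{-\ell}.$$
Taking $\ell=L$ finishes the proof. ∎

We now turn to calibration. Its marginal guarantee needs no regularity of $F$ or of the trees.

**Proposition 1.** *Under Assumption 4 alone, an independent scenario satisfies $\mathbb P(Y\le\hat v^{\rm c}(X))\ge\alpha$.*

*Proof.* We may assume that the calibration rank is at most $n_c$. Give the new scenario an upper label $U$ by the rule of Section 4. Given the training data, the $n_c+1$ scores are exchangeable, so $\mathbb P(U\le\hat v^{\rm c}(X))\ge\alpha+\zeta$. By (1), with probability at least $1-\zeta$ we have $|W_j-Y|\le4\sigma_j$ at every stage, and then $Y\le U$. ∎

**Theorem 2.** *Under the conditions of Theorem 1, if $n_c\ge\varepsilon^{-2}\log(2/\delta)$, then*
$$\mathbb P\big(\text{the forest is $\varepsilon$-fine and }\operatorname{Err}(\hat v^{\rm c})>K\varepsilon\big)\le2\delta.$$
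*The total expected cost is at most $K(nS+n_cL/\varepsilon)$.*

*Proof.* The cost bound follows from Lemma 1 and Theorem 1. Condition on training data with $\sup|\hat v-v|\le A\varepsilon$. For a calibration scenario, let $E$ be its score and put $Z=Y-\hat v(X)$.

With probability at least $1-\varepsilon$, every stage satisfies $|W_j-Y|\le4\sigma_j$. On this event $0\le E-Z\le8\sigma_{j^*}$, and $j^*<L$ implies $|Z|\ge16\sigma_{j^*}$. Therefore
$$Z\le E\le Z+|Z|/2+8\sigma_L .$$
Put $u=(A+5/f_-)\varepsilon$. Assumption 3 gives $\mathbb P(Z\le u)\ge\alpha+5\varepsilon$ and $\mathbb P(Z\le-u)\le\alpha-5\varepsilon$. It follows that
$$\mathbb P(E\le3u/2+8\sigma_L)\ge\alpha+4\varepsilon,\qquad \mathbb P(E\le-u)\le\alpha-4\varepsilon.$$
By Hoeffding's inequality, with probability at least $1-\delta$ the corresponding empirical frequencies are at least $\alpha+3\varepsilon$ and at most $\alpha-3\varepsilon$. The calibration rank divided by $n_c$ lies in $[\alpha,\alpha+3\varepsilon]$. Thus $|q|\le K\varepsilon$, and $\operatorname{Err}(\hat v^{\rm c})\le f_+(A\varepsilon+|q|)\le K\varepsilon$. ∎

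The next result applies Theorem 2 to the balanced, randomized forests of Wang et al. (2026). In exchange for removing honesty and $\Lambda_n$, it asks that the leaf size and the number of trees grow faster than a logarithm.

**Corollary 1.** *Let Assumptions 1–4 hold with $s=1$, and fix $m\ge m_0$. Suppose that:*

- *the trees are independent given batch 0;*
- *each split leaves at least a fraction $\gamma>0$ of the node's batch-0 points in each child;*
- *given batch 0 and the splits above it, a split uses each coordinate with probability at least $C_0>0$;*
- *leaf sizes lie between $k_n$ and $\bar k_n=o(n)$, and $k_n/\log(nB)$, $B/\log n$ and $n_c$ tend to infinity.*

*Then $\operatorname{Err}(\hat v^{\rm c})=o_p(1)$ for some sequence $L_n\to\infty$. If $\sigma=0$, this holds for the ordinary conformal QRF estimator, which does not depend on $L$.*

*Proof.* By (3), with probability tending to one, every box with at least $k_n$ points has empirical and true masses within a factor of two. Work on this event.

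Each child has at least a fraction $\gamma'=\gamma c_-/(4c_+)$ of its parent's volume. Each leaf has depth at least $D_n=\lfloor\log(n/\bar k_n)/\log(1/\gamma)\rfloor$, which tends to infinity. Given batch 0, the leaf containing a fixed point therefore has expected diameter at most $\nu(1-C_0\gamma')^{D_n}$. By Hoeffding's inequality over trees, the mean diameter tends to zero in probability, uniformly over the $(n+1)^\nu$ lattice points of mesh $1/n$.

Every leaf has volume at least $k_n/(2c_+n)>1/n$ for large $n$, so all its sides exceed $1/n$. The leaf containing $x$ thus contains one of the $2^\nu$ corners of a lattice cube containing $x$. Hence the mean diameter at any $x$ is at most $2^\nu$ times the lattice maximum.

For each fixed $L$ and $\delta$, the forest is therefore $\varepsilon$-fine with probability tending to one. Theorem 2 and a diagonal argument finish the proof. ∎

It remains to determine the smallest possible budget. Fix $\delta\in(0,1/8]$, $\sigma>0$ and the constants in Assumptions 1–3. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $z=\Phi^{-1}(\alpha)$. So that the class contains perturbations of a normal model, assume
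$$c_-\le1\le c_+,\qquad f_+\ge1,\qquad f_-\le\phi(|z|+r+1)/2 .$$

Consider all procedures whose output satisfies $\mathbb P(\operatorname{Err}\le\varepsilon)\ge1-\delta$ in every model obeying Assumptions 1–4. Let $\Gamma(\varepsilon)$ be the infimum of their worst-case expected costs. Define $\Gamma_{\rm ns}(\varepsilon)$ in the same way for nonsequential procedures.

**Theorem 3.** *As $\varepsilon\to0$,*
$$\Gamma(\varepsilon)\asymp\begin{cases}\varepsilon^{-2-\nu/s}\log^3(1/\varepsilon),&0<s\le1,\\[2pt] \varepsilon^{-3-(\nu-1)/s}\log(1/\varepsilon),&s>1,\end{cases}\qquad\quad \Gamma_{\rm ns}(\varepsilon)\asymp\varepsilon^{-3-\nu/s}\log(1/\varepsilon).$$
*The estimator $\hat v^{\rm c}$, with a regular partition, attains the order of $\Gamma(\varepsilon)$ and also satisfies Proposition 1.*

The lower bounds rest on an inequality that limits what inner samples can reveal, however often the scenario has already been sampled.

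**Lemma 2.** *Let $Y$ be normal and $\psi$ Lipschitz. Given $Y$, let $\mathcal D$ consist of $m'$ independent $N(Y,\sigma^2)$ samples. Then*
$$\operatorname{Var}\big(\mathbb E[\psi'(Y)\mid\mathcal D]\big)\le\frac{2m'}{\sigma^2}\operatorname{Var}\psi(Y).$$

*Proof.* Write $Y=\mathbb EY+\varsigma Z$ with $Z$ standard normal. Expand $\psi(Y)=\sum_ia_ih_i(Z)$ in orthonormal Hermite polynomials. Gaussian integration by parts gives $\varsigma\psi'(Y)=\sum_{i\ge0}\sqrt{i+1}\,a_{i+1}h_i(Z)$.

The standardized sample mean $Z'$ is sufficient for $Y$. Its correlation $\varrho$ with $Z$ satisfies $\varrho^2/(1-\varrho^2)=m'\varsigma^2/\sigma^2$. By Mehler's identity $\mathbb E[h_i(Z)\mid Z']=\varrho^ih_i(Z')$, the left side of the claim equals
$$\varsigma^{-2}\sum_{i\ge1}(i+1)\varrho^{2i}a_{i+1}^2 .$$
Finally, $(i+1)\varrho^{2i}\le2i\varrho^{2i}\le2\varrho^2/(1-\varrho^2)$ and $\sum_{i\ge1}a_i^2=\operatorname{Var}\psi(Y)$. ∎

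*Proof of Theorem 3.* We prove the upper bounds, reduce the lower bounds to recovering hidden bits, and then construct three families of models. Constants may now depend on $\delta$.

**Step 1: Upper bounds.** Use one tree whose leaves are equal cubes of side $1/\lceil\nu\varepsilon^{-1/s}\rceil$. Take
$$n=\lceil K_2\varepsilon^{-2-\nu/s}SL\rceil,\qquad n_c=\lceil\varepsilon^{-2}\log(2/\delta)\rceil .$$
For small $\varepsilon$ we have $\lambda\le KL$, with $K$ independent of $K_2$. If $K_2$ is large, Chernoff's bound shows that the tree is $\varepsilon$-fine with probability at least $1-\delta$.

Theorem 2 gives error at most $K\varepsilon$ with probability at least $1-3\delta$, at expected cost
$$O\big(\varepsilon^{-2-\nu/s}LS^2+\varepsilon^{-3}L\big).$$
Here $S^2=L^2$ for $s\le1$, and $S^2\asymp\varepsilon^{1/s-1}$ for $s>1$. In both cases the second term is at most of the order of the first. Rescaling $\varepsilon$ and $\delta$ by constants gives the upper bound on $\Gamma$.

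For $\Gamma_{\rm ns}$, disable early stopping by taking $w=\infty$, set $\beta_\ell=2^{\ell/2}$, and omit calibration. A level-$\ell$ label then costs at most $K4^\ell=K2^\ell\beta_\ell^2$, and (2) and (7) remain true. The proof of Theorem 1 applies unchanged, with $S^2\asymp1/\varepsilon$. The bound follows from $\operatorname{Err}(\hat v)\le f_+\sup|\hat v-v|$.

**Step 2: Reduction to hidden bits.** Let $X$ be uniform and let the inner samples be $N(Y,\sigma^2)$. Partition $[0,1]^\nu$ into cubes of side $h$. In each cube, place a rescaled copy of a fixed smooth bump with values in $[0,1]$. The bump is supported in the interior and equals one on the concentric cube of side $h/2$.

Each index $i=1,\dots,M$ will have a cube with bump $\chi_i$, a test point $x^{(i)}$, and a function $H_i$ vanishing at $\pm\infty$. Several indices may share a cube. For $\omega\in\{0,1\}^M$ and a small constant $c\ge0$, set
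$$F_\omega(y\mid x)=\Phi(y-cx_1)+\sum_i\omega_i\chi_i(x)H_i(y),\qquad g_i(x,y)=\frac{\chi_i(x)H_i'(y)}{\phi(y-cx_1)}.$$
The density of $F_\omega(\cdot\mid x)$ is $\phi(y-cx_1)(1+g_\omega)$, where $g_\omega=\sum_i\omega_ig_i$. Each family will have the following properties.

- **(a)** $\sum_i|g_i|\le1/2$. In each cube, $\sum_i|H_i|\le K\varepsilon$, with $K$ depending only on $\alpha$.
- **(b)** $F_\omega(z+cx^{(i)}_1\mid x^{(i)})=\alpha+5\varepsilon\omega_i$.
- **(c)** For each $x$, there are Lipschitz functions $\Psi_i$ such that $g_i(x,\cdot)-\Psi_i'$ is constant and, for all $\omega$ and all normal laws $Q$,
$$\sum_i\operatorname{Var}_Q\Psi_i+\operatorname{Var}_Q\Big(\sum_i\omega_i\Psi_i\Big)\le\kappa .$$
For nonsequential procedures, (c) is required only for $Q=N(cx_1,1)$.

By (a), the density is between $1/2$ and $3/2$ times the normal one, and $v(x)$ is within distance one of $z+cx_1$ for small $\varepsilon$. This gives Assumption 3.

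The $j$th derivatives in $x$ of the perturbation are $O(\varepsilon h^{-j})$. Put $d=\lceil s\rceil-1$. At distance $t$, its Taylor remainder of order $d$ is at most
$$K\varepsilon\min\{(t/h)^d,(t/h)^{d+1}\}\le K\varepsilon(t/h)^s.$$
For $s>1$, its Lipschitz constant is at most $K\varepsilon h^{-s}$. Hence Assumption 2 holds if $c$ is small and $1/h=\lfloor(c'/\varepsilon)^{1/s}\rfloor$ with $c'>0$ small.

Suppose that $\operatorname{Err}(\hat v)\le\varepsilon$. By (b) and the bounds on the density ratio,
$$\Phi\big(\hat v(x^{(i)})-cx^{(i)}_1\big)\ \begin{cases}\ge\alpha-2\varepsilon,&\omega_i=0,\\ \le\alpha-8\varepsilon/3,&\omega_i=1.\end{cases}$$
So $\hat v$ determines $\omega$. Take a valid procedure with worst-case expected cost $\Gamma_0$, and stop it before its cost exceeds $8\Gamma_0$. By Markov's inequality, it still recovers $\omega$ with probability at least $3/4$.

The loss must be a function of the observed scenario, and we choose this function so that the scenario is uninformative. Let the scenario be $(X,V)$, with $V$ independent and uniform on $[0,1)$. For an integer $N$ and shifts $\xi_0,\dots,\xi_{N-1}$, put
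$$Y=F_\omega^{-1}\big((NV+\xi_{\lfloor NV\rfloor})\bmod1\ \big|\ X\big).$$
Every choice of shifts gives the conditional law $F_\omega$. Average over independent uniform shifts. Until two scenarios share $\lfloor NV\rfloor$, each new loss is a fresh draw from $F_\omega(\cdot\mid X)$, independent of $V$. Such a collision has probability at most $(8\Gamma_0)^2/N$. Letting $N\to\infty$, the recovery probability is at least $3/4$ in the experiment where every loss is such a fresh draw. Let $P_\omega$ be the law of the stopped transcript in that experiment.

**Step 3: The cost of recovery.** Write $\omega\oplus i$ for $\omega$ with bit $i$ flipped. Consider a request for $m'$ samples from a scenario at $x$. Under the reference model $\omega=0$, the posterior $Q$ of its loss is normal. For a nonsequential procedure, $Q=N(cx_1,1)$.

Put $a=\mathbb E_Qg_\omega$ and $a_i=\mathbb E_Q(g_{\omega\oplus i}-g_\omega)$. Let $a'$ and $a_i'$ be the same posterior means after the request. By Bayes' rule, the predictive densities under $\omega$ and $\omega\oplus i$, relative to the reference model, are
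$$p=\frac{1+a'}{1+a},\qquad p_i=\frac{1+a'+a_i'}{1+a+a_i}.$$
Both lie in $[1/3,3]$, and
$$|p_i-p|=\frac{|(1+a)(a_i'-a_i)-a_i(a'-a)|}{(1+a)(1+a+a_i)}\le2|a_i'-a_i|+4|a_i|\,|a'-a|.$$
Under the reference model, $a'$ and $a_i'$ have means $a$ and $a_i$. Also $\sum_ia_i^2\le1/4$ by (a). Bound the Kullback–Leibler divergence by the chi-square divergence, and apply Lemma 2 and (c):
$$\sum_i\operatorname{KL}(p\,\|\,p_i)\le24\Big(\sum_i\operatorname{Var}a_i'+\operatorname{Var}a'\Big)\le\frac{48m'\kappa}{\sigma^2}.$$
Generating a scenario contributes no divergence. The chain rule therefore gives
$$\sum_i\operatorname{KL}(P_\omega\,\|\,P_{\omega\oplus i})\le384\,\kappa\Gamma_0/\sigma^2.\tag{9}$$

Now let $\omega$ be uniform. Put $\mathcal L_i=\log(dP_\omega/dP_{\omega\oplus i})$ and $\bar{\mathcal L}=M^{-1}\sum_i(\mathcal L_i)_+$. Since $P_\omega(\mathcal L_i<-t)\le e^{-t}$, the negative part of $\mathcal L_i$ has mean at most one. By (9),
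$$\mathbb E\bar{\mathcal L}\le1+384\,\kappa\Gamma_0/(\sigma^2M).$$

By Jensen's inequality, the posterior probability of the true $\omega$ is at most $(\sum_ie^{-\mathcal L_i})^{-1}\le e^{\bar{\mathcal L}}/M$. Conditioning on the transcript shows that the event "the guess is correct and has posterior probability at most $M^{-1/2}$" has probability at most $M^{-1/2}$. Therefore
$$\frac34\le M^{-1/2}+\mathbb P\big(\bar{\mathcal L}>\tfrac12\log M\big)\le M^{-1/2}+\frac{2\,\mathbb E\bar{\mathcal L}}{\log M}.$$
For large $M$, this yields
$$\Gamma_0\ge\frac{M\log M}{K\kappa}.\tag{10}$$
The factor $\log M$ is the familiar price of recovering all bits from noisy queries (Feige et al., 1994).

**Step 4: Many thresholds per cube, for $s>1$.** Take $c>0$, and put
$$\phi_0=\phi(|z|+1),\qquad \rho=10\varepsilon/\phi_0,\qquad I=\lfloor ch/(8\rho)\rfloor .$$
Since $s>1$, we have $I\asymp h/\varepsilon\to\infty$. In each cube, place $I$ test points along the first coordinate, starting at the center and spaced by $2\rho/c$. The bump equals one at all of them. Set
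$$y_i=z+cx_1^{(i)},\qquad H_i(y)=5\varepsilon\,(1-|y-y_i|/\rho)_+ ,$$
with $H_i'=0$ at the kinks. Within a cube, these tents do not overlap. Wherever $g_i\ne0$, we have $\phi(y-cx_1)\ge\phi_0$ for small $\varepsilon$. So (a) and (b) hold.

Let $\Psi_i(y)=\int_{-\infty}^yg_i(x,u)\,du$. It vanishes to the left of the tent and has size at most $\rho$ on the tent. To the right it is a constant of size at most $K\varepsilon^2$, because $\int H_i'=0$, $\int|H_i'|=10\varepsilon$, and $1/\phi(u-cx_1)$ varies by $O(\rho)$ over the tent. Hence $\sum_i|\Psi_i|\le\rho+KI\varepsilon^2\le K\varepsilon$ everywhere, and (c) holds with $\kappa=K\varepsilon^2$.

Here $M=h^{-\nu}I\asymp\varepsilon^{-1-(\nu-1)/s}$, so (10) proves the lower bound for $s>1$.

**Step 5: Nonsequential procedures, for every $s$.** Use the same tents with one test point per cube, at its center. Under $Q=N(cx_1,1)$, the tent has probability at most $2\rho$, so $\mathbb E_Q\Psi_i^2\le2\rho^3+K\varepsilon^4$. Thus $\kappa=K\varepsilon^3$ and $M\asymp\varepsilon^{-\nu/s}$, and (10) gives the lower bound on $\Gamma_{\rm ns}$.

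**Step 6: A logarithmic perturbation, for $s\le1$.** Take $c=0$ and one test point at the center of each cube. With $Z$ standard normal and $\eta>0$, define
$$\psi(y)=-\frac\eta2\log\big((y-z)^2+\varepsilon\big),\qquad g=\psi'-\mathbb E\psi'(Z),\qquad H_i(y)=\int_{-\infty}^y\phi g .$$

We claim that $\operatorname{Var}_Q\psi\le K\eta^2$ for every normal law $Q$. The function $\psi$ is an $\eta$-Lipschitz function of $\log|y-z|$, and scaling only shifts a logarithm. It therefore suffices to bound $\operatorname{Var}\log|t+Z|$ uniformly in $t$. The variable $O=|t+Z|/(1+|t|)$ is at most $1+|Z|$. For $u\le1/2$,
$$\mathbb P(O\le u)\le2u(1+|t|)\,\phi\big((|t|-1)_+/2\big)\le Ku .$$
Thus $\mathbb E\log^2O\le K$, which proves the claim.

It follows that $|\mathbb E\psi'(Z)|=|\operatorname{Cov}(Z,\psi(Z))|\le K\eta$. Moreover,
$$\int_{-\infty}^z\phi\psi'=\eta\int_0^\infty\frac{u\,\phi(z-u)}{u^2+\varepsilon}\,du\ge\frac{\eta\phi_0}2\log\frac1\varepsilon,\qquad \int_{\mathbb R}\phi|\psi'|\le K\eta\log\frac1\varepsilon .$$
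We can therefore choose $\eta\asymp\varepsilon/\log(1/\varepsilon)$ so that $H_i(z)=5\varepsilon$. Then $|H_i|\le K\varepsilon$ and $|g|\le K\sqrt\varepsilon$, which gives (a) and (b).

Property (c) holds with $\Psi_i=\chi_i(x)\psi$ and $\kappa=K\varepsilon^2/\log^2(1/\varepsilon)$. Since $M\asymp\varepsilon^{-\nu/s}$, (10) proves the remaining lower bound. ∎

Step 4 explains the transition at $s=1$. Smoothness allows neighborhoods of width $\varepsilon^{1/s}$, but the VaR can cross about $\varepsilon^{1/s-1}$ separate thresholds within each one. The inner samples must be divided among these thresholds. As a result, one of the $\nu$ directions gains no polynomial factor from smoothness beyond Lipschitz.

## 6. Conclusion

We have strengthened the conditional coverage theorem for conformal QRF to a finite-sample guarantee that holds at every risk factor, allows response-dependent splits, and accounts for inner simulation. We have also found the exact order of the required budget for every smoothness index, with and without sequential sampling.

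The lower bounds are worst-case statements over Assumptions 1–4. Further structure, such as a smooth loss density or a loss that depends smoothly on the scenario, may reduce the cost. The constants have not been optimized, and the estimator has not been tested numerically.
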